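\documentclass[10pt,leqno]{amsart}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Probab}{\mathcal P}
\newcommand{\Expec}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title[A Model-Free Confidence Distribution]{A Model-Free Confidence Distribution for the Missing Mass, Partition Function or Evidence from a Sample with Revealed Masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fixed number $N$ of independent draws is made from an unnormalized distribution on a discrete set, and each draw reveals the mass of its point.
We give an explicit distribution for the partition function, and hence for the missing mass, that involves no model for the masses and no adjustable parameter.
Its quantiles are valid upper confidence limits for all masses, sample sizes and levels.
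The same formula, applied to a trimmed sample, gives valid lower limits.
If the expected number of repeats diverges and the expected number of singletons grows faster than $\log^2N$, then both limits are asymptotically optimal, constant included: the lower limit at the given masses, and the upper limit on average over nearby masses.

The upper limits remain valid for pooled samples from several ensembles, with or without a Poisson number of draws from a reference ensemble of known total mass.
For a fixed number of well-connected ensembles, and under a nondegeneracy condition, their precision is given by an effective resistance in which the reference and the repeated states act as parallel anchors.
We also show that inference from a Pitman-Yor model, or from a Gamma model with uniform base measure, can be inconsistent where the model-free interval has relative width of order $N^{-1/2}$.
\end{abstract}

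\maketitle

\section*{Introduction}

Let $p$ assign nonnegative masses to the points of a countable set $D$, with total mass $0<Z<\infty$.
We make a fixed number $N\geq1$ of independent draws from $p/Z$, and each draw shows a point $i$ together with $p(i)$.
Let $S$ be the set of distinct points found, $V$ its mass, and $W=Z-V$ the missing mass.
The problem is to attach probabilities to statements about $Z$, or equivalently about $W$.

This version of the Good-Turing problem \cite{Good} is natural in statistical physics and in Bayesian computation.
Braams \cite{Bra25,Bra26} proposes several self-consistent estimators for it, among them the solution of
\begin{equation}\label{eq:Zhat}
 \hat Z=\sum_{i\in S}\frac{p(i)}{1-e^{-Np(i)/\hat Z}}\;.
\end{equation}
To pass from an estimate to a distribution, ref.~\cite{Bra26} puts a Gamma model on $p$.
It leaves three matters open: to find an explicit distribution that is free of nuisance parameters, to decide how far the outcome depends on the model, and to balance a high-temperature anchor against the low-temperature anchor supplied by repeated states.

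We show that a distribution in the confidence sense \cite{SH} can be had without any model.
Define $F_k(S)$ and $Q$ by
\begin{equation}\label{eq:Q}
 \prod_{i\in S}\bigl(e^{tp(i)}-1\bigr)=\sum_{k\geq0}F_k(S)\frac{t^k}{k!}\;,\qquad
 Q(z)=\frac{\sum_{k<N}F_k(S)z^{-k}}{\sum_{k\geq0}F_k(S)z^{-k}}\;.
\end{equation}
If the sample contains a repeat, then $Q$ is a distribution function on $(V,\infty)$.
For every $p$, every $N$ and every $0<\alpha<1$, the probability that $Z$ exceeds the $1-\alpha$ quantile of $Q$ is at most $\alpha$.
A trimmed version $Q^-$ has the corresponding property for lower limits.
We call such limits exact, in the sense in which the Clopper-Pearson limits are exact: the error probability never exceeds its nominal value.

To describe the precision, put
\begin{equation}\label{eq:sigma}
 \mu(i)=\frac{Np(i)}{Z}\;,\qquad A=\sum_{i}\frac{\mu(i)^2}{e^{\mu(i)}-1}\;,\qquad I=N-A\;,\qquad\sigma^2=\frac1I-\frac1N\;.
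\end{equation}
Consider any sequence of problems $(p,N)$ for which
\begin{equation}\label{eq:cond}
 I\to\infty\qquad\text{and}\qquad A/\log^2N\to\infty\;.
\end{equation}
Then $Q$ and $Q^-$ both approach the lognormal law with median $\hat Z$ and logarithmic standard deviation $\sigma$, and no valid limits do better in the sense of Theorem~\ref{th:opt}.
So exactness costs nothing to first order.
Condition \eqref{eq:cond} allows the observed fraction of the mass to tend to zero, to one, or to anything in between.

We end the introduction with the earlier work.
Conditioning on the distinct points of a weighted sample goes back to Pathak \cite{Pat}, and the coefficient $F_N(S)$ and its generating function are used for Rao-Blackwellization in \cite{Bra26}.
For equal masses the problem is the classical one of estimating a population size \cite{Goodman,Dar}.
Eq.~\eqref{eq:Zhat} has the form of a conditional likelihood estimator in capture-recapture \cite{Hug}, and Bickel, Nair and Wang \cite{BNW} obtain an asymptotically efficient estimator of similar form for sampling without replacement.
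In computer science the problem is called sum estimation \cite{MPX}.
Beretta and T\v etek \cite{BT} show that relative error $\epsilon$ on $n$ points takes order $\sqrt n/\epsilon$ draws in the worst case.
The instance-dependent bounds of Bhattacharya, Mondal and Pradhan \cite{BMP} leave a gap of at least a factor $1/\epsilon$, and their instance-wise lower bound assumes a bounded number of distinct masses.
Under \eqref{eq:cond} our results determine the optimal error with its constant.
The aim of combining finite-sample validity with efficiency is that of Romano and Wolf \cite{RW} for a bounded mean.
We know of no earlier limits with both properties for the present problem with unequal masses.

\section*{Outline}

Part 1 contains the finite-sample results.
The idea is to regard the set of discovered points as a Markov chain and to test a proposed value of $Z$ by asking how old the observed set appears to be.
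A last exit argument gives upper limits, also for several ensembles, and a first entrance argument gives lower limits.
An intermezzo explains what is lost by the Gamma and Pitman-Yor models.
Part 2 states the results on precision and optimality.
The asymptotic proofs are in the appendices.

\section*{Notation}

We keep the principal symbols of \cite{Bra26}, with ordinary sums and products.
The count of point $i$ is $c(i)$, a singleton is a point with $c(i)=1$, and $M=|S|$.
Points of mass zero are ignored, and $p(L)$ is the mass of a set $L$.
The standard normal distribution function is $\Phi$, and $q_\alpha=\Phi^{-1}(1-\alpha)$, always with $0<\alpha<1$.
The letters $C$ and $\kappa$ denote positive constants that may change from line to line.
Three functions of $x>0$ recur:
\begin{equation}
 b(x)=\frac{x}{e^x-1}\;,\qquad g(x)=x+b(x)=\frac{x}{1-e^{-x}}\;,\qquad a(x)=g(x)b(x)=\Bigl(\frac{x/2}{\sinh(x/2)}\Bigr)^2\;.
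\end{equation}

\section*{Part 1: Exact limits}

Nothing is assumed in this Part about the masses or the size of the sample.

\section*{The distribution}

We need a slight extension of \eqref{eq:Q}.
For a finite set $L$, an extra mass $h\geq0$ and $z>0$, let
\begin{equation}\label{eq:G}
 G(t;L,h)=e^{ht}\prod_{i\in L}\bigl(e^{tp(i)}-1\bigr)=\sum_{k\geq0}F_k(L,h)\frac{t^k}{k!}\;,\qquad
 Q_n(z;L,h)=\frac{\sum_{k<n}F_k(L,h)z^{-k}}{\sum_{k\geq0}F_k(L,h)z^{-k}}\;.
\end{equation}
The ratio is zero when its denominator diverges.
Thus $Q(z)=Q_N(z;S,0)$.

If $B$ is disjoint from $L$ and has mass $h$, then $F_k(L,h)/Z^k$ is the probability that $k$ draws all fall in $L\cup B$ and cover $L$.
When $h+p(L)>0$ it follows that $F_k(L,h)/(h+p(L))^k$ increases to one, so the series converges precisely for $z>h+p(L)$.
The function $Q_n$ is continuous in $z$.
It is nondecreasing, because raising $z$ moves weight to smaller $k$.

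The first nonzero $F_k(S)$ has $k=M$.
So $Q$ rises from $0$ at $V$ to $1$ at infinity if $M<N$, and $Q=0$ if $M=N$.
The numerator of $Q$ has $N-M$ nonzero terms, and the denominator is the one-dimensional integral $z\int_0^\infty e^{-zt}G(t;S,0)\dd t$.
For example, if all draws give the same point, then $Q(z)=1-(V/z)^{N-1}$ for $z>V$.

\section*{Upper limits}

The following lemma is a consequence of the classical last exit decomposition \cite{Chu}.
The law of the elapsed time given the state of a chain is studied for other purposes in \cite{DK}.

\begin{lemma}\label{lem:exit}
Let $(X_k)_{k\geq0}$ be a time-homogeneous Markov chain on a countable set, with any initial law, and let $\Gamma_n(x)=\sum_{k\geq n}\Probab(X_k=x)$.
Then for every $N$,
\[
 \Probab\bigl(\Gamma_N(X_N)\leq\alpha\Gamma_0(X_N)<\infty\bigr)\leq\alpha\;.
\]
\end{lemma}

\begin{proof}
It suffices to bound $\Probab(X_N\in\mathcal A)$ for a finite set $\mathcal A$ of states that satisfy $\Gamma_N(x)\leq\alpha\Gamma_0(x)<\infty$.
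Almost surely the chain visits $\mathcal A$ finitely often.
Let $e(x)$ be the probability that, started at $x$, it is outside $\mathcal A$ at all later times.
The last visit to $\mathcal A$ occurs at time $k$ in state $x$ with probability $\Probab(X_k=x)e(x)$, and these events are disjoint.
If $X_N\in\mathcal A$, then the last visit is at time $N$ or later.
Hence
\[
 \Probab(X_N\in\mathcal A)\leq\sum_{x\in\mathcal A}e(x)\Gamma_N(x)\leq\alpha\sum_{x\in\mathcal A}e(x)\Gamma_0(x)\leq\alpha\;.\qedhere
\]
\end{proof}

Let $\overline Z_\alpha=\inf\{z:Q(z)\geq1-\alpha\}$, which is infinite if $M=N$.

\begin{theorem}\label{th:upper}
For all $p$, $N$ and $\alpha$ we have $\Probab(Q(Z)\geq1-\alpha)\leq\alpha$.
In particular $\Probab(Z>\overline Z_\alpha)=\Probab(W>\overline Z_\alpha-V)\leq\alpha$.
\end{theorem}

\begin{proof}
Continue the draws indefinitely and let $X_k$ be the set of points found in the first $k$ of them.
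This is a time-homogeneous Markov chain with $\Probab(X_k=L)=F_k(L)Z^{-k}$.
So $1-Q(Z)=\Gamma_N(S)/\Gamma_0(S)$ when $\Gamma_0(S)$ is finite, and $Q(Z)=0$ otherwise.
Apply Lemma~\ref{lem:exit}.
\end{proof}

The escape probabilities $e(x)$ depend on all the unseen masses, but they need never be evaluated.
The sums $\Gamma_n(S)$ depend on the unseen masses only through $Z$.

The bound is attained.
For $n$ points of mass one and $M<n$, the chain $|X_k|$ leaves the value $M$ exactly once, with probability $1-M/n$ per step.
Therefore $1-Q(n)$ is the probability of finding at most $M$ distinct points in $N$ draws, and Theorem~\ref{th:upper} is an equality at each level of this form.

\section*{Lower limits}

For the other direction we need two monotonicity properties.

\begin{lemma}\label{lem:mono}
$Q_n(z;L,h)$ does not increase when a point is added to $L$ or when the mass of a point of $L$ is raised.
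The sequence $F_k(L,h)$ is log-concave in $k$.
\end{lemma}

\begin{proof}
For nonnegative sequences write $u\preceq u'$ if $u_ku'_l\geq u_lu'_k$ whenever $k<l$.
Log-concave sequences without internal zeros are closed under convolution, and convolution with such a sequence preserves $\preceq$; both facts follow from the Cauchy-Binet formula \cite{Kar}.
The coefficient sequences of $e^{ht}$ and $e^{tx}-1$ are of this kind.
Coefficientwise, $1\preceq e^{tx}-1\preceq e^{tx'}-1$ for $0<x\leq x'$.
So either change in $L$ raises the coefficients of $G$ in the order $\preceq$, and also raises the sequence $F_kz^{-k}$.
Summing the defining inequality over $k<n\leq l$ proves the first claim.

Differentiation of $G$ gives, whenever $F_k(L,h)>0$,
\[
 \frac{F_{k+1}(L,h)}{F_k(L,h)}=h+p(L)+\sum_{i\in L}p(i)\frac{F_k(L\setminus\{i\},h)}{F_k(L,h)}\;.
\]
Each ratio on the right is nonincreasing in $k$, by the order relation just proved.
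\end{proof}

The argument below calls for removing the heaviest point of the sample.
That would be wasteful if the point carries much of the total mass, so we first set aside the points that are found repeatedly at the top.

Order $D$ by decreasing mass, breaking ties by a rule fixed in advance.
Let $i_*$ be the first singleton.
Let $B$ be the set of sampled points before $i_*$, let $L$ be the set of sampled points after it, and let $L^-$ be $L$ without its first point.
Define
\begin{equation}
 Q^-(z)=Q_{N-1}\bigl(z;L^-,p(B)\bigr)\;,\qquad\underline Z_\alpha=\sup\{z:Q^-(z)\leq\alpha\}\;.
\end{equation}
If there is no singleton, or if $L$ is empty, put $Q^-=1$.
The supremum of the empty set is zero.
In applications a lower limit below $V$ may of course be replaced by $V$.

\begin{theorem}\label{th:lower}
For all $p$, $N$ and $\alpha$ we have $\Probab(Q^-(Z)\leq\alpha)\leq\alpha$.
In particular $\Probab(Z<\underline Z_\alpha)\leq\alpha$, and $[\underline Z_\alpha,\overline Z_\alpha]$ contains $Z$ with probability at least $1-2\alpha$.
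\end{theorem}

\begin{proof}
Fix possible values of $i_*$ and $B$.
Let $D'$ be the set of points after $i_*$; we may assume $p(D')>0$.
Put $h=p(B)$, $Z'=h+p(D')\leq Z$ and $n=N-1$.

First consider independent draws from $p$ restricted to $B\cup D'$.
The set $L_k$ of points of $D'$ found in $k$ draws is an increasing Markov chain, with $\Probab(L_k=L)=F_k(L,h)/Z'^k$.
For nonempty $L$, Lemma~\ref{lem:mono} gives
\[
 \psi(L):=Q_n(Z';L^-,h)=\max_{i\in L}Q_n(Z';L\setminus\{i\},h)\;,
\]
and shows that $\psi$ is nonincreasing under inclusion.
The chain therefore enters $\mathcal A=\{L\neq\emptyset:\psi(L)\leq\alpha\}$ at most once and then stays there.
For $L\notin\mathcal A$ let $e(L)$ be the probability of entering at the next step.
If $e(L)>0$, then $L\cup\{i\}\in\mathcal A$ for some further point $i$.
It follows that $Z'>h+p(L)$ and $Q_n(Z';L,h)\leq\alpha$.
Hence
\begin{equation}\label{eq:entr}
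 \Probab(L_n\in\mathcal A)=\sum_{L:e(L)>0}e(L)\sum_{k<n}\Probab(L_k=L)\leq\alpha\sum_{L:e(L)>0}e(L)\sum_{k\geq0}\Probab(L_k=L)\leq\alpha\;.
\end{equation}

Now return to the original sample.
Given $i_*$ and $B$, the other $n$ draws are distributed as above, but conditioned on the event that every point of $B$ occurs at least twice.
Given the number $n'$ of draws that fall in $D'$, this event is independent of $L_n$.
Its conditional probability is nonincreasing in $n'$, while that of $\{L_n\in\mathcal A\}$ is nondecreasing.
The two events are thus negatively correlated, and \eqref{eq:entr} survives the conditioning.
Finally $Q^-(Z)\geq\psi(L)$, because $Z\geq Z'$.
\end{proof}

\section*{Application to sampling from several ensembles}

Let there be $J\geq2$ ensembles on $D$, with masses $r(i,j)$ and finite positive totals $R(j)$ for $0\leq j<J$.
They might be Boltzmann distributions at different temperatures.
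All draws are independent, and a sampled point reveals its mass in every ensemble.
From ensemble $j\geq1$ we take a fixed number $N_j\geq1$ of draws.
Ensemble $0$ is a reference with known total, from which we take a Poisson number of draws with mean $N_0$.
We allow $N_0=0$, in which case no total is known.
The quantity of interest is $R(1)$.

Let $S$ be the pooled set of distinct points.
For $\mathbf k=(k_1,\dots,k_{J-1})$ define $F_{\mathbf k}(S)$ by
\begin{equation}\label{eq:Gmulti}
 G(t)=\prod_{i\in S}\Bigl(\exp\Bigl(N_0\frac{r(i,0)}{R(0)}+\sum_{j\geq1}t_jr(i,j)\Bigr)-1\Bigr)=\sum_{\mathbf k}F_{\mathbf k}(S)\prod_{j\geq1}\frac{t_j^{k_j}}{k_j!}\;.
\end{equation}
Define $Q$ by the ratio in \eqref{eq:Q}, with $N=N_1$ and $F_k=F_{(k,N_2,\dots,N_{J-1})}$.

\begin{theorem}\label{th:multi}
For all ensembles, sample sizes and $\alpha$ we have $\Probab(Q(R(1))\geq1-\alpha)\leq\alpha$.
\end{theorem}

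\begin{proof}
Let $X_0$ be the set of points found by all ensembles other than $1$, and obtain $X_k$ by adding $k$ draws from ensemble $1$.
This chain is time-homogeneous, and
\[
 \Probab(X_k=L)=F_k(L)R(1)^{-k}\cdot e^{-N_0}\prod_{j\geq2}R(j)^{-N_j}\;.
\]
The last factors cancel from $\Gamma_{N_1}/\Gamma_0$.
Apply Lemma~\ref{lem:exit}.
\end{proof}

The unknown totals of the other ensembles are thus eliminated without being estimated.
Poor overlap between the ensembles can make the upper limit large or infinite, but cannot make it invalid.

\section*{Intermezzo: What the models retain}

Put $U=\sum_{i\in S}\log p(i)$.
In the Gamma model of \cite{Bra26}, with uniform base measure on a finite $D$, the likelihood depends on the data only through $(N,M,V,U)$, up to a factor that is free of the parameters and of $W$.

The same holds for the Pitman-Yor model \cite{PY} with uninformative labels.
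Let $p=Zq$, where $q$ has discount $\delta$ and concentration $\theta$ and is independent of $Z$.
The $M$-point correlation function of $q$ is $C_M(\delta,\theta)\prod_i q_i^{-1-\delta}(1-\sum_i q_i)^{\theta+M\delta-1}$, where $C_M$ does not depend on the $q_i$ \cite{Han}.
Multiplying by $\prod q_i^{c(i)}$ and by the Jacobian $Z^{-M}$ gives a likelihood proportional to
\begin{equation}
 C_M(\delta,\theta)\,e^{-\delta U}\,W^{\theta+M\delta-1}(V+W)^{1-N-\theta}\;.
\end{equation}
For fixed $(\delta,\theta)$ and the prior $\mathrm dZ/Z$, the posterior of $W/Z$ is $\mathrm{Beta}(\theta+M\delta,N-M\delta)$, which does not use the revealed masses at all.
For any prior on $(Z,\delta,\theta)$ the posterior is a function of $(N,M,V,U)$.
These four numbers are not enough.

\begin{theorem}\label{th:models}
There are $\epsilon>0$ and two sequences of mass functions, with common finite sets $D$, common sample sizes $N\to\infty$, and $A$ and $I$ of order $N$, for which the following holds.
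For all large $N$, every estimator $\tilde Z$ that depends on the sample only through $(N,M,V,U)$ has $\Probab(|\log(\tilde Z/Z)|\geq\epsilon)\geq\epsilon$ for at least one of the two.
\end{theorem}

The proof is in the last appendix.
The theorem applies to the median of every distribution computed from these likelihoods, whatever prior is used.
On the same sequences $[\underline Z_\alpha,\overline Z_\alpha]$ has relative width of order $N^{-1/2}$, by the next theorem.

\section*{Part 2: Precision}

All limits in this Part are taken along sequences of problems, in which $D$ and the masses may change with the sample size.

\section*{The normal shape}

We have $I=\sum_i\mu(i)(1-b(\mu(i)))$, which is within absolute constant factors of $\sum_i\min(\mu(i),\mu(i)^2)$.
The expected number $\Expec(N-M)$ of repeats is at most the latter sum.
The expected number of singletons is at most $e\sum_i\mu(i)e^{-\mu(i)}\leq eA$.
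So \eqref{eq:cond} holds whenever the first expectation diverges and the second grows faster than $\log^2N$.

\begin{theorem}\label{th:normal}
Assume \eqref{eq:cond}.
Then $\sigma^{-1}\log(\hat Z/Z)$ converges in law to a standard normal variable, and
\[
 \sup_{z>0}\Bigl|Q(z)-\Phi\Bigl(\frac{\log(z/\hat Z)}{\sigma}\Bigr)\Bigr|\to0
\]
in probability.
The same holds for $Q^-$.
Hence, for fixed $\alpha$,
\[
 \log(\overline Z_\alpha/\hat Z)=\sigma(q_\alpha+o_P(1))\;,\qquad\log(\underline Z_\alpha/\hat Z)=-\sigma(q_\alpha+o_P(1))\;.
\]
\end{theorem}

The two conditions exclude the two classical Poisson regimes for $n$ equal masses.
At $N\approx\sqrt n$ the quantity $I$ is bounded and the number of repeats has a Poisson limit.
At $N=\lfloor n\log n\rfloor$ we have $A\sim\log^2N$, and the number of unseen points has a Poisson limit.
The results of Part 1 hold in those regimes too.

\section*{Optimality}

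A restriction of $p$ is a nonzero mass function obtained by setting some of the masses to zero.
The competing limits below may be randomized, may use the labels and the order of the draws, and may be designed with full knowledge of $p$.

\begin{theorem}\label{th:opt}
Assume \eqref{eq:cond}, and fix $\alpha$ and $y>0$.
\begin{enumerate}
\item[(a)] If a lower limit $\underline Z$ has error probability at most $\alpha$ at every restriction of $p$, then
\[
 \limsup\Probab(\underline Z>Ze^{-\sigma y})\leq\Phi(y-q_\alpha)=\lim\Probab(\underline Z_\alpha>Ze^{-\sigma y})\;.
\]
\item[(b)] There is a random restriction $p'$ of $p$, with total $Z'=Ze^{-\sigma(y+o_P(1))}$, that has the following property.
Let $\Probab'$ refer to choosing $p'$ and then sampling from it.
If an upper limit $\overline Z$ has error probability at most $\alpha$ at $p$, then
\[
 \limsup\Probab'(\overline Z<Z)\leq\Phi(y-q_\alpha)=\lim\Probab'(\overline Z_\alpha<Z)\;.
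\]
\end{enumerate}
\end{theorem}

In words, no valid limit excludes a false value at a distance of $y$ standard errors with higher asymptotic probability than the limits of Part 1.
For lower limits this holds at $p$ itself.
For upper limits it holds on average over mass functions close to $p$.

\section*{The balance between two anchors}

In the setting of Theorem~\ref{th:multi}, put $n=\sum_{j\geq0}N_j$, $\mu(i,j)=N_jr(i,j)/R(j)$ and $\mu(i)=\sum_{j\geq0}\mu(i,j)$.
Form an electrical network with nodes $1,\dots,J-1$ and a ground.
The conductance between nodes $j$ and $l$, and that between node $j$ and the ground, are
\begin{equation}\label{eq:net}
 A_{jl}=\sum_i\frac{\mu(i,j)\mu(i,l)}{e^{\mu(i)}-1}\;,\qquad
 \gamma_j=A_{j0}+\sum_i\mu(i,j)\bigl(1-b(\mu(i))\bigr)\;.
\end{equation}
Let $\Omega$ be the effective resistance between node $1$ and the ground, and put $\sigma^2=\Omega-1/N_1$.
For $J=2$ and $N_0=0$ this is \eqref{eq:sigma}.

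\begin{theorem}\label{th:net}
Let $J$ be fixed and $n\to\infty$.
Suppose that, for a fixed $\kappa_0>0$, every node is joined to the ground by a path of conductances at least $\kappa_0n$, and that $\sigma^2\geq\kappa_0/n$.
Then there are random variables $\xi$, converging in law to a standard normal variable, such that in probability
\[
 \sup_y\bigl|Q\bigl(R(1)e^{\sigma(\xi+y)}\bigr)-\Phi(y)\bigr|\to0\;.
\]
If $N_0=0$, then the upper limits for $R(1)$ are optimal in the sense of Theorem~\ref{th:opt}(b), a deleted point being removed from all ensembles.
\end{theorem}

The first term of $\gamma_j$ comes from overlap with the reference and the second from repeated states.
The two anchors act in parallel, and no weight has to be chosen between them.

When all $\mu(i)$ are small, the second term is negligible and the $A_{jl}$ become the overlaps of multistate bridge sampling \cite{Ben,Kong,SC}.
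The variance of that method is $\Omega-1/N_1-1/N_0$; see \cite{Mic} for its description by a resistance.
In that regime the exact upper limit pays an extra variance $1/N_0$, and we make no claim of optimality for $N_0>0$.

\section*{Conclusions}

The coefficients that serve to Rao-Blackwellize an estimate also supply a distribution for $Z$.
For one ensemble, $Q$ and $Q^-$ give exact limits for every mass function, and so also under every prior on the masses.
Under \eqref{eq:cond} they are centered on the self-consistent estimator and have the best possible first-order precision.

For several ensembles we have proved exactness only for upper limits, and optimality only without a reference ensemble.
Exact lower limits and the removal of the cost of the reference remain open.
All results assume independent draws and sample sizes chosen independently of the data; repeats caused by correlation in a Markov chain sampler are not covered.

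\section*{Appendix: The tilted count}

Fix $(L,h)$ and $t>0$, and let $K$ have the law $\Probab(K=k)=F_k(L,h)t^k/(k!\,G(t;L,h))$.
Write $m(t)$ for its mean, $v(t)$ for its variance, and $w=m-v$.
Since $g(x)-xg'(x)=a(x)$,
\begin{equation}\label{eq:mvw}
 m(t)=ht+\sum_{i\in L}g(tp(i))\;,\qquad v(t)=tm'(t)\;,\qquad w(t)=\sum_{i\in L}a(tp(i))\;.
\end{equation}
We shall use the elementary bounds $1/2\leq g'\leq1$, $g(x)\leq1+x$, $a\leq1$, $-1\leq(\log a)'\leq0$, and the identity $a(x)=g(x)^2e^{-x}$.

Euler's product
\begin{equation}\label{eq:euler}
 e^x-1=xe^{x/2}\prod_{l\geq1}\Bigl(1+\frac{x^2}{(2\pi l)^2}\Bigr)
\end{equation}
shows that $K-|L|$ is a Poisson variable plus twice a sum of Bernoulli variables, all independent.
The Poisson mean is $t(h+p(L)/2)\geq v/2$.
The third cumulant is $tv'(t)$, and the representation gives
\begin{equation}\label{eq:vprime}
 |tv'(t)|\leq2v(t)\;.
\end{equation}
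Let $\varphi$ be the characteristic function of $K-m$.
The Poisson factor gives $|\varphi(\theta)|\leq e^{-\kappa v\theta^2}$ on $[-\pi,\pi]$.
Expanding each factor gives $\log\varphi(\theta)=-v\theta^2/2+O(v|\theta|^3)$ for $|\theta|\leq1/4$.
The constants are absolute.
By Fourier inversion, uniformly in $k$ as $v\to\infty$,
\begin{equation}\label{eq:llt}
 \Probab(K=k)=(2\pi v)^{-1/2}\bigl(e^{-(k-m)^2/(2v)}+o(1)\bigr)\;.
\end{equation}
The same bounds give $|\mathrm{Im}\,\varphi(\theta)|\leq Cv|\theta|^3e^{-\kappa v\theta^2}$ on $[-\pi,\pi]$ when $v\geq1$.
So if $m(t)=k$ is an integer, then
\[
 \Probab(K=k+1)-\Probab(K=k)=\frac1{2\pi}\int_{-\pi}^{\pi}\bigl((\cos\theta-1)\,\mathrm{Re}\,\varphi+\sin\theta\,\mathrm{Im}\,\varphi\bigr)\dd\theta=O(v^{-3/2})\;.
\]
Divide by \eqref{eq:llt} and use $k\geq v$.
For $m(t)=k$ and $v(t)$ large this yields
\begin{equation}\label{eq:ratio}
 \log(F_{k+1}/F_k)=\log(k/t)+O(1/v(t))\;.
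\end{equation}

\section*{Appendix: Proof of Theorem~\ref{th:normal}}

All constructions commute with scaling of the masses, so we take $Z=N$ and $p=\mu$.
Put $\tau^2=AI/N$ and $\Lambda=\log I$.
Then $\tfrac12\min(A,I)\leq\tau^2\leq\min(A,I)$, and \eqref{eq:sigma} and \eqref{eq:cond} give
\begin{equation}
 \sigma=\frac\tau I=\frac{A}{N\tau}\to0\;,\qquad\Lambda\to\infty\;,\qquad\Lambda=o(\tau)\;.
\end{equation}
Call a point large if $\mu(i)>4\Lambda$, and small otherwise.
At most $CI$ points are large, so
\begin{equation}\label{eq:large}
 \sum_{i\text{ large}}(1+\mu(i))^2e^{-\mu(i)/2}\to0\;.
\end{equation}
We drop the argument $i$ in sums over points.

\subsection*{The full sample}
Take $(L,h)=(S,0)$ and put $T=m(1)-N$.
We have $0\leq e^{-\mu}-(1-\mu/N)^N\leq\mu^2e^{-\mu}/N$.
Therefore, whenever $0\leq f\leq1+\mu$,
\begin{equation}\label{eq:mean}
 \Expec\sum_Sf=\sum_D(1-e^{-\mu})f+O(1)\;.
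\end{equation}
So $w(1)$, $v(1)$ and $T$ have means $A$, $I$ and $0$, up to $O(1)$.

Multinomial counts are negatively associated \cite{JP}.
In particular, a sum of nondecreasing functions of the separate counts has variance at most the sum of the variances.
This bounds the variance of $w(1)$ by its mean, that of $v(1)$ by $\sum\mu^2e^{-\mu}\leq CI$, and that of $T$ by $\sum g(\mu)^2\min(1,\mu)e^{-\mu}\leq CA$.
We also have
\[
 T=\sum_S\bigl(g(\mu)-1\bigr)-\sum_D(c-1)_+\;.
\]
These two sums have variances at most $\sum\mu^2e^{-\mu}$ and $\sum\min(\mu,\mu^2)$, both $O(I)$.
Hence $\xi:=T/\tau$ is bounded in probability, and with $n=N$,
\begin{equation}\label{eq:base}
 m(1)-n=\tau(\xi+o_P(1))\;,\qquad v(1)=I(1+o_P(1))\;,\qquad w(1)=A(1+o_P(1))\;.
\end{equation}

\subsection*{The trimmed sample}
We show that \eqref{eq:base} also holds for $(L^-,p(B))$ with $n=N-1$ and the same $\xi$.
We have $\Probab(c(i)=1)\leq e\mu e^{-\mu}$, so by \eqref{eq:large} there is no large singleton with probability tending to one.
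The multinomial formula and $\Lambda^2=o(N)$ give, uniformly over distinct small points,
\[
 \Probab(c(i)=1)=(1+o(1))\mu e^{-\mu}\;,\qquad\Probab(c(i)=c(i')=1)\leq(1+o(1))\Probab(c(i)=1)\Probab(c(i')=1)\;.
\]
Since $\mu b(\mu)\leq(1+\mu)\mu e^{-\mu}$, the sum of $\mu e^{-\mu}$ over the small points is at least $(A-o(1))/(1+4\Lambda)$.
This eventually exceeds $\Lambda$.
Let $H$ be the shortest initial segment of the small points for which the sum reaches $\Lambda$; its sum is at most $\Lambda+1$.
By Chebyshev's inequality, $H$ contains two singletons with probability tending to one.

On these events the two omitted points lie in $H$, and $B$ consists of large points and points of $H$.
Each omission lowers $m(1)$ by at most $1+4\Lambda$ and $w(1)$ by at most $1$.
Moving a point into the extra mass $h$ lowers $m(1)$ by $b(\mu)$ and $w(1)$ by $a(\mu)\leq(1+\mu)b(\mu)$.
The large points contribute $o(1)$, and $\Expec\sum_{S\cap H}b(\mu)=O(\Lambda)$ by \eqref{eq:mean}.
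So $m(1)$ changes by $O_P(\Lambda)=o_P(\tau)$, and $w(1)$ and $v(1)$ change by $O_P(\Lambda^2)=o_P(\tau^2)$.
This proves \eqref{eq:base} for the trimmed sample.

\subsection*{The shape}
The following argument applies to both samples.
For every fixed $C$, uniformly for $|\log t|\leq C/\tau$,
\begin{equation}\label{eq:window}
 v(t)=I(1+o_P(1))\;,\qquad w(t)=A(1+o_P(1))\;,\qquad m(t)=N(1+o_P(1))\;.
\end{equation}
The first relation follows from \eqref{eq:vprime}.
For the second, $a(t\mu)/a(\mu)=e^{O(\Lambda/\tau)}$ at small points, and \eqref{eq:large} disposes of the large ones.
The third is the sum of the other two.

For real $k$ let $t_k$ solve $m(t_k)=k$.
We have $\mathrm dm/\mathrm d\log t=v$ and $\tau\leq I/\tau=1/\sigma$.
So for $|k-n|\leq C/\sigma$ these solutions exist with probability tending to one, and $\log t_k=O_P(1/\tau)$ uniformly.
Moreover
\[
 \log\frac{n}{t_nZ}=\sigma(\xi+o_P(1))\;,\qquad\frac{\mathrm d}{\mathrm dk}\log\frac k{t_k}=-\frac{w}{mv}=-\sigma^2(1+o_P(1))\;.
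\]
For the full sample $N/t_N=\hat Z$, so $\log(\hat Z/Z)=\sigma(\xi+o_P(1))$.
Since $1/I=o(\sigma)$, Eq.~\eqref{eq:ratio} now gives, for both samples and uniformly in the same range of $k$,
\[
 \log(F_{k+1}/F_k)=\log\hat Z-\sigma^2(k-n)+o_P(\sigma)\;.
\]
Put $z=\hat Ze^{\sigma y}$ and $x=\sigma(k-n)$.
Summation gives, uniformly for bounded $x$,
\begin{equation}\label{eq:shape}
 \frac{F_kz^{-k}}{F_nz^{-n}}=\exp\bigl(-xy-x^2/2+o_P(1)\bigr)\;.
\end{equation}
Take $C>|y|+2$.
By log-concavity, with probability tending to one, the terms beyond $|x|=C$ shrink by a factor $e^{-\sigma}$ or faster at each step.
Their total, multiplied by $\sigma$, is then $O(e^{C|y|-C^2/2})$.
Riemann summation followed by $C\to\infty$ shows that the share of the terms with $k<n$ tends to $\Phi(y)$.
Monotonicity in $y$ makes the convergence uniform.

\subsection*{The law of $\xi$}
Both $Q(Z)$ and $Q^-(Z)$ now equal $\Phi(-\xi)+o_P(1)$.
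By Theorems~\ref{th:upper} and~\ref{th:lower}, every limit law of $\Phi(-\xi)$ gives probability at most $\alpha$ to each of $[0,\alpha)$ and $(1-\alpha,1]$, for all $\alpha$.
Such a law is uniform.
Hence $\xi$ is asymptotically standard normal. \qed

\section*{Appendix: Proof of Theorem~\ref{th:opt}}

We keep the preceding notation and write $G(t)=G(t;S,0)$.
For $0<t<s$, delete the points independently with probabilities
\begin{equation}\label{eq:del}
 d(i)=\frac{e^{(s-t)\mu(i)}-1}{e^{s\mu(i)}-1}\;.
\end{equation}
If this would delete every point, delete none.
Let $\ell$ be the likelihood ratio of the sequence of draws under $\Probab'$ with respect to $\Probab$.
With $S$ fixed and $X$ the deleted mass outside $S$,
\[
 \ell\geq\prod_S(1-d)\cdot\Expec(1-X/N)^{-N}\;.
\]
The choice \eqref{eq:del} gives $\Expec e^{sX}=e^{(s-t)W}$ and $\prod_S(1-d)=e^{(s-t)V}G(t)/G(s)$.
The inequality $x\leq e^{x-1}$, at $x=s(1-X/N)$, gives $(1-X/N)^{-N}\geq s^Ne^{sX-N(s-1)}$.
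Therefore
\begin{equation}\label{eq:LR}
 \log\ell\geq\Bigl(\log\frac{G(t)}{G(1)}+N(1-t)\Bigr)-\Bigl(\log\frac{G(s)}{G(1)}-N\log s\Bigr)\;.
\end{equation}
Choose $\log s=y\sigma$ and $1-t=y\sigma I/A$; their sum is $y/\tau$.
The first bracket has derivative $T$ at $t=1$ and second derivative $-w(t)/t^2$.
The second bracket, as a function of $\log s$, has derivative $T$ at zero and second derivative $v(s)$.
By \eqref{eq:window},
\begin{equation}\label{eq:LAN}
 \log\ell\geq-\frac{yT}\tau-\frac{y^2\sigma^2}2\Bigl(\frac{I^2}A+I\Bigr)+o_P(1)=-y\xi-\frac{y^2}2+o_P(1)\;.
\end{equation}

Next we locate $Z'$.
Since $d\leq e^{-t\mu}$, Eq.~\eqref{eq:large} shows that no large point is deleted, with probability tending to one.
Uniformly over small points, $d=(1+o(1))(y/\tau)b(\mu)$.
Their deleted mass therefore has mean $(1+o(1))yA/\tau=(1+o(1))y\sigma N$, and its variance is at most $4\Lambda$ times the mean.
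As $A/\tau\geq\tau$ and $\Lambda=o(\tau)$, we obtain $\log(Z/Z')=\sigma(y+o_P(1))$.

For any events $E$ and any fixed $C$, Eq.~\eqref{eq:LAN} gives
\begin{equation}\label{eq:change}
 \Probab'(E)\geq\Expec\bigl(1_E\min(C,e^{-y\xi-y^2/2})\bigr)-o(1)\;.
\end{equation}
For a given $\Probab(E)$ the expectation is smallest when $E$ is an upper tail of $\xi$.
Using the normal limit of $\xi$ and letting $C\to\infty$, we find along any subsequence that
\begin{equation}\label{eq:NP}
 \liminf\Probab(E)\geq\beta\quad\Longrightarrow\quad\liminf\Probab'(E)\geq\Phi(\Phi^{-1}(\beta)-y)\;.
\end{equation}

For (a), take $E=\{\underline Z>Ze^{-\sigma y}\}$ and use the construction with some $y'>y$.
Validity at every restriction gives $\Probab'(E)\leq\alpha+o(1)$.
By \eqref{eq:NP}, $\limsup\Probab(E)\leq\Phi(y'-q_\alpha)$.
Let $y'$ decrease to $y$.
The equality for $\underline Z_\alpha$ follows from Theorem~\ref{th:normal}.

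For (b), apply \eqref{eq:NP} to $E=\{\overline Z\geq Z\}$ with $\beta=1-\alpha$.
This gives the upper bound, which applies also to $\overline Z_\alpha$.
By Theorem~\ref{th:normal}, the event $\{\overline Z_\alpha<Z\}$ differs from $\{\xi<-q_\alpha\}$ by an event of vanishing $\Probab$-probability.
Eq.~\eqref{eq:change} then gives the matching lower bound. \qed

\section*{Appendix: Proof of Theorem~\ref{th:net}}

Scale the masses so that $r(i,j)=\mu(i,j)$ for $j\geq1$.
Put $\mathbf N=(N_1,\dots,N_{J-1})$, $\Delta=\mathrm{diag}(\mathbf N)$, $A=(A_{jl})_{j,l\geq1}$ and $I=\Delta-A$.
By \eqref{eq:net}, $I$ is the grounded Laplacian of the network.
Hence $I^{-1}$ has nonnegative entries and $\Omega=(I^{-1})_{11}$.
The hypotheses make the eigenvalues of $I$, the $N_j$ with $j\geq1$, and $\sigma^{-2}$ all of order $n$.
We may pass to a subsequence along which $\Delta/n$ and $A/n$ converge.

\subsection*{Poisson sampling}
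Let $\Probab^\circ$ refer to the design in which the sample sizes $K=(K_j)_{j\geq1}$ are also independent Poisson variables, with mean $\mathbf N$.
The events $i\in S$ are then independent.
Given $S$, the vector $K$ has generating function $G(t)/G(\mathbf 1)$, with $G$ from \eqref{eq:Gmulti}.
Its conditional mean is $\mathbf N+T$, where
\[
 T_j=\sum_i\mu(i,j)\Bigl(\frac{1_{i\in S}}{1-e^{-\mu(i)}}-1\Bigr)\;.
\]
The vector $T$ has mean zero and covariance $A$, and the third absolute moments of its terms sum to $O(n)$.
So $T/\sqrt n$ has a normal limit.
The conditional covariance of $K$ has mean $\Delta-A=I$.
Each of its entries is a sum over $S$ of terms bounded by $g(\mu(i))$, and so has variance $O(n)$.
The conditional covariance is therefore $I+o_P(n)$.

Apply \eqref{eq:euler} to each factor of $G$.
Given $S$, it represents $K$ as a Poisson vector plus independent vectors of length at most two.
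This yields the Gaussian expansion of the conditional characteristic function $\varphi$ near zero, with error $O_P(n)|\theta|^3$ in its logarithm.
The linear and exponential factors in \eqref{eq:euler} give, with $\theta_0=0$,
\[
 -2\log|\varphi(\theta)|\geq\sum_{j,l\geq0}\bigl(1-\cos(\theta_j-\theta_l)\bigr)\sum_{i\in S}\frac{\mu(i,j)\mu(i,l)}{\mu(i)^2}+\sum_{j\geq1}(1-\cos\theta_j)\sum_{i\in S}\mu(i,j)\;.
\]
The sums over $S$ have variance $O(n)$.
Because $a\leq1$ and $b(x)\geq e^{-x}$, their means are at least $A_{jl}$ and $\gamma_j-A_{j0}$ respectively.
Following the assumed paths to the ground, we obtain $|\varphi(\theta)|\leq e^{-\kappa n|\theta|^2}$ on $[-\pi,\pi]^{J-1}$, with probability tending to one.
Let $\phi_I$ be the centered normal density with covariance $I$.
Fourier inversion gives, uniformly in $\mathbf k$,
\begin{equation}\label{eq:mllt}
 \Probab^\circ(K=\mathbf k\mid S)=\phi_I(\mathbf k-\mathbf N-T)+o_P(n^{-(J-1)/2})\;.
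\end{equation}

\subsection*{Fixed sample sizes}
With sample sizes $\mathbf k$, the law of $S$ has density $\Probab^\circ(K=\mathbf k\mid S)/\Probab^\circ(K=\mathbf k)$ relative to its law under $\Probab^\circ$.
For $\mathbf k=\mathbf N$ this is $\phi_I(T)/\phi_\Delta(0)+o_P(1)$.
Its limit in law has mean one, because $I+A=\Delta$.
These densities are therefore uniformly integrable, and the $o_P$ statements carry over to the actual design.
Reweighting the normal limit of $T$ by $\phi_I(T)$ changes its covariance to $A-A\Delta^{-1}A=I-I\Delta^{-1}I$.
So under the actual design $\xi=(I^{-1}T)_1/\sigma$ is asymptotically standard normal.

Compare the densities at $\mathbf k=(k,N_2,\dots,N_{J-1})$ and at $\mathbf N$.
Eq.~\eqref{eq:mllt} and Stirling's formula give, uniformly for bounded $x=\sigma(k-N_1)$,
\[
 \frac{F_kR(1)^{-k}}{F_{N_1}R(1)^{-N_1}}=\exp\bigl(x\xi-x^2/2+o_P(1)\bigr)\;.
\]
At $z=R(1)e^{\sigma(\xi+y)}$ this has the form \eqref{eq:shape}.
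The first assertion follows as before, once we know that $F_k$ is log-concave.
It has no internal zeros, since $F_{k+1}\geq F_k\sum_Sr(i,1)$.

For log-concavity we use three results of Br\"and\'en and Huh \cite[Theorems 3.14 and 2.10, Proposition 4.4]{BH} on homogeneous polynomials $\sum_\nu f_\nu x^\nu/\nu!$.
Such a polynomial is Lorentzian if $-\log f_\nu$ is M-convex; this holds in particular if $f_\nu=\prod_i\omega_i(\nu_i)$ for log-concave sequences $\omega_i$ without internal zeros.
The Lorentzian property is preserved by nonnegative linear substitutions.
It implies $f_\nu^2\geq f_{\nu+e_j-e_l}f_{\nu-e_j+e_l}$, where $e_j$ denotes a unit vector.

Take one variable $x_i$ for each $i\in S$, with $\omega_i(0)=1-e^{-\mu(i,0)}$ and $\omega_i(l)=1$ for $l\geq1$.
Take one further variable $x_*$ with $\omega_*=1$, and let the degree be as large as needed.
After the substitution $x_i=\sum_{j\geq1}t_j\mu(i,j)$, the normalized coefficients are a common multiple of the $F_{\mathbf k}$.
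The coefficient inequality for the pair of variables $(t_1,x_*)$ is the required log-concavity.

\subsection*{Optimality}
Let $N_0=0$.
Use \eqref{eq:del} with vectors $s$ and $t$, reading $s\mu(i)$ as $\sum_js_j\mu(i,j)$ and likewise for $t$.
Applying $x\leq e^{x-1}$ in each ensemble gives \eqref{eq:LR}, with inner products in place of $N(1-t)$ and $N\log s$.
Choose, with logarithms taken by coordinate,
\[
 \eta=(y/\sigma)I^{-1}e_1\;,\qquad\log s=\Delta^{-1}A\eta\;,\qquad\mathbf1-t=\Delta^{-1}I\eta\;.
\]
These vectors are $O(n^{-1/2})$.
Also $s-t\geq\eta\geq0$, so the $d(i)$ are probabilities.
By the representation above, the third derivatives of $\log G$ with respect to $\log t$ are $O(n)$ near $t=\mathbf1$.
Taylor expansion of \eqref{eq:LR} gives
\[
\begin{split}
 \log\ell&\geq-T^{\mathsf T}\eta-\tfrac12(\mathbf1-t)^{\mathsf T}A(\mathbf1-t)-\tfrac12(\log s)^{\mathsf T}I\log s+o_P(1)\\
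 &=-T^{\mathsf T}\eta-\tfrac12\eta^{\mathsf T}(I-I\Delta^{-1}I)\eta+o_P(1)=-y\xi-y^2/2+o_P(1)\;.
\end{split}
\]
With probability tending to one, no point with $\mu(i)>4\log n$ is deleted.
At the other points, the mass deleted from ensemble $1$ has mean $(1+o(1))(A\eta)_1=(1+o(1))y\sigma N_1$ and variance $O(\sqrt n\log n)$.
So $\log R(1)$ falls by $\sigma(y+o_P(1))$.
Each ensemble loses mass $O_P(\sqrt n)$; on the event of vanishing probability that one would be emptied, we delete nothing.
The proof of Theorem~\ref{th:opt}(b) now applies from \eqref{eq:change} onward. \qed

\section*{Appendix: Proof of Theorem~\ref{th:models}}

The triples $(1,6,6)$ and $(2,2,9)$ have the same sum and the same product.
Describe a sample by its occupancy vector, which lists the numbers of distinct points found with masses $x=1,2,6,9$.
The vectors $\nu=(2,2,4,1)$ and $\nu'=(1,4,2,2)$ then give the same $(M,V,U)$.
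Since $b(2)>2b(4)$ and $b$ decreases,
\[
 \sum_x(\nu_x-\nu'_x)g(2x)=b(2)-2b(4)+2b(12)-b(18)>0\;.
\]
So with $t=2$ there is $t'>t$ such that $\sum_x\nu_xg(tx)=\sum_x\nu'_xg(t'x)$.
Call this common value $\rho$.

For an integer $n\to\infty$ take $N=\lfloor n\rho\rfloor$.
Let $p$ have $\lfloor n\nu_x/(1-e^{-tx})\rfloor$ points of mass $x$, and define $p'$ in the same way from $\nu'$ and $t'$.
Add points of mass zero to obtain a common $D$.
Then $Z=N/t+O(1)$ and $Z'=N/t'+O(1)$.
In both cases $A$ and $I$ are of order $n$.

Represent the sample from $p$ by independent Poisson counts with means $tp(i)$, conditioned on their total $K$ being $N$.
Let $u\in\mathbb Z^4$ satisfy $|u|\leq\sqrt n$.
Before conditioning, the occupancy vector has independent binomial coordinates with means $n\nu_x+O(1)$, so it equals $n\nu+u$ with probability at least $\kappa n^{-2}$.
Given this vector, $K$ is the tilted count with mean $N+O(\sqrt n)$ and variance of order $n$.
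By \eqref{eq:llt}, it equals $N$ with probability at least $\kappa n^{-1/2}$.
The unconditional probability that $K=N$ is at most $Cn^{-1/2}$.
So in the actual sample the vector $n\nu+u$ has probability at least $\kappa n^{-2}$.
The same holds for $n\nu'+u$ under $p'$.

These two vectors give the same $(M,V,U)$, and the number of choices of $u$ is of order $n^2$.
The two experiments can therefore be coupled so that $(N,M,V,U)$ agree with probability bounded away from zero.
On that event the common estimate has logarithmic error at least $\frac12\log(Z/Z')$ for one of the two totals.
Since $Z/Z'\to t'/t>1$, the theorem follows. \qed

\begin{thebibliography}{99}

\bibitem{Ben} C. H. Bennett, Efficient estimation of free energy differences from Monte Carlo data, \emph{J. Comput. Phys.} 22 (1976), 245--268.

\bibitem{BT} L. Beretta and J. T\v etek, Better sum estimation via weighted sampling, arXiv:2110.14948.

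\bibitem{BMP} A. Bhattacharya, S. Mondal and P. Pradhan, Almost instance optimal sum and moment estimation using weighted sampling, arXiv:2610.08134.

\bibitem{BNW} P. J. Bickel, V. N. Nair and P. C. C. Wang, Nonparametric inference under biased sampling from a finite population, \emph{Ann. Statist.} 20 (1992), 853--878.

\bibitem{Bra25} B. J. Braams, A better linear unbiased estimator for averages over discrete structures, arXiv:2507.19294.

\bibitem{Bra26} B. J. Braams, Estimating the missing mass, partition function or evidence for a case of sampling from a discrete set, arXiv:2603.13207.

\bibitem{BH} P. Br\"and\'en and J. Huh, Lorentzian polynomials, \emph{Ann. of Math.} 192 (2020), 821--891.

\bibitem{Chu} K. L. Chung, Probabilistic approach in potential theory to the equilibrium problem, \emph{Ann. Inst. Fourier} 23 (1973), 313--322.

\bibitem{Dar} J. N. Darroch, The multiple-recapture census I: Estimation of a closed population, \emph{Biometrika} 45 (1958), 343--359.

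\bibitem{DK} B. De Sanctis and A. P. J. de Koning, The elapsed time between two transient state observations for an absorbing Markov chain, arXiv:1511.01067.

\bibitem{Good} I. J. Good, The population frequencies of species and the estimation of population parameters, \emph{Biometrika} 40 (1953), 237--264.

\bibitem{Goodman} L. A. Goodman, Sequential sampling tagging for population size problems, \emph{Ann. Math. Statist.} 24 (1953), 56--69.

\bibitem{Han} K. Handa, The two-parameter Poisson-Dirichlet point process, \emph{Bernoulli} 15 (2009), 1082--1116.

\bibitem{Hug} R. M. Huggins, On the statistical analysis of capture experiments, \emph{Biometrika} 76 (1989), 133--140.

\bibitem{JP} K. Joag-Dev and F. Proschan, Negative association of random variables with applications, \emph{Ann. Statist.} 11 (1983), 286--295.

\bibitem{Kar} S. Karlin, \emph{Total Positivity}, Stanford University Press, 1968.

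\bibitem{Kong} A. Kong, P. McCullagh, X.-L. Meng, D. Nicolae and Z. Tan, A theory of statistical models for Monte Carlo integration, \emph{J. R. Stat. Soc. B} 65 (2003), 585--604.

\bibitem{Mic} G. Micaletto, Finite-sample bounds for estimating normalizing constants by classification, arXiv:2610.17403.

\bibitem{MPX} R. Motwani, R. Panigrahy and Y. Xu, Estimating sum by weighted sampling, \emph{Proc. ICALP} (2007), 53--64.

\bibitem{Pat} P. K. Pathak, On sampling with unequal probabilities, \emph{Sankhy\=a A} 24 (1962), 315--326.

\bibitem{PY} J. Pitman and M. Yor, The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator, \emph{Ann. Probab.} 25 (1997), 855--900.

\bibitem{RW} J. P. Romano and M. Wolf, Finite sample nonparametric inference and large sample efficiency, \emph{Ann. Statist.} 28 (2000), 756--778.

\bibitem{SH} T. Schweder and N. L. Hjort, \emph{Confidence, Likelihood, Probability}, Cambridge University Press, 2016.

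\bibitem{SC} M. R. Shirts and J. D. Chodera, Statistically optimal analysis of samples from multiple equilibrium states, \emph{J. Chem. Phys.} 129 (2008), 124105.

\end{thebibliography}

\end{document}
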